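# Backplaying the Winner: With Resets, an Opponent's Edge in a Fair Game Is Bounded by Its Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Backplay trains an agent by resetting a simulator to the states of a recorded episode. We show that this access, applied to replays of the agent's own defeats, limits how far the agent can be exploited. We consider any finite-horizon, two-player, zero-sum game that is fair, for instance because sides are chosen by a coin toss. The opponent takes its policies from a known finite class $\Pi$, and its actions are never observed. Against any fixed opponent, our learner's expected number of losses exceeds half the games played by at most $\ln|\Pi|+1$, however long play continues. The simulator calls per game are polynomial in the horizon, the number of actions, $\log|\Pi|$ and the number of games so far. They do not depend on the number of states. Against an adaptive opponent, the bound becomes the code length of its sequence of policies. We also handle opponents who switch freely among $k$ secret policies, at polynomial cost if they identify themselves afterwards and at higher cost if they do not. Lower bounds show that the fixed-opponent bound is optimal up to a logarithm of the simulation budget, and that without resets the excess losses can be exponential in the horizon. Our guarantees count simulator calls, not running time.

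## 1 Introduction

An agent for a large game should be hard to exploit. The usual route is to approximate an equilibrium, but this can require exponentially many simulations, since a strong strategy may hide behind one long and precise sequence of moves. An opponent who knows that sequence will beat an agent that does not.

Such an opponent leaves a replay each time it wins. Backplay (Resnick et al., 2018) learns from replays, using only their states and the ability to reset to them. In Pommerman, it learned to win by following the winners of recorded games. Its authors proposed combining the method with self-play, and identified exploitability as the obstacle. We ask how many games an opponent can take from an agent that studies its defeats in this way.

We prove that the opponent's total advantage is at most the information needed to describe it. There are three parts to this.

1. **A bound independent of the length of play.** In any fair two-player game with resets, a fixed opponent from a known finite class $\Pi$ gains at most $\ln|\Pi|+1$ excess wins in expectation. An adaptive opponent gains at most its code length plus one. The simulation cost is polynomial, and a variant tolerates opponents outside $\Pi$ (Theorem 1).

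2. **Opponents who choose their best weapon each game.** A league of $k$ named policies from $\Pi$ gains at most $k\ln|\Pi|+1$, however it is scheduled (Theorem 2). If the names are hidden, the expected gain over $T$ games can be held to $\varepsilon(T+k\ln|\Pi|)$. The cost is then polynomial for fixed $k$ and $\varepsilon$ (Theorem 3).

3. **Limits.** Theorem 2, and Theorem 1 for a fixed opponent, are optimal up to a logarithmic factor. No comparable bound holds without resets (Theorems 4 and 5).

We assume no coverage, value function class, completeness or structure in the dynamics. The learner never solves the game, and it need not identify the opponent's actions. It keeps Backplay's access model but uses a different training rule, which enumerates $\Pi$ and needs no backward schedule.

## 2 Related Work

The closest work concerns imitation in symmetric games. Feldman, Kalai and Tennenholtz (2010) showed that a player who sees the opponent's actions can asymptotically break even without seeing payoffs. Ablin and Cohen (2025) extended this to tabular Markov games, and Duersch, Oechssler and Schipper (2012) studied when simple imitation is unbeatable. Using symmetry to turn imitation into safety is their idea. These results need the opponent's actions, and their rates grow with the number of pure strategies or states.

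Another line bounds regret against the minimax value of a Markov game (Brafman and Tennenholtz, 2002; Wei, Hong and Lu, 2017). Tian et al. (2021) allow hidden opponent actions, with regret of order $T^{2/3}$ and polynomial dependence on the number of states. Jin, Liu and Yu (2022) allow large state spaces under completeness and a bounded Bellman–Eluder dimension. These methods need no simulator and allow unrestricted opponents, but they require a game that can be explored efficiently. We make the opposite trade.

Resets to an expert's states underlie Conservative Policy Iteration (Kakade and Langford, 2002), Policy Search by Dynamic Programming (Bagnell et al., 2003) and later imitation methods (Swamy et al., 2023). Applied to our replays, they would produce a policy that does well against the learner's previous strategy. This says nothing about the next game against the opponent. General policy learning remains exponentially hard with a simulator alone, or with an exploratory reset distribution alone (Krishnamurthy, Li and Sekhari, 2025; Li, 2026). Lanier et al. (2026) accelerate self-play by starting it from demonstration states.

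With action labels, log-loss imitation needs a number of demonstrations that has no explicit dependence on the horizon (Foster, Block and Misra, 2024). Imitation from states alone has been analysed with a class of discriminators (Sun et al., 2019). Our main lemma replaces the missing action likelihood by a score computed from resets.

Finally, we use two standard tools. One is boosting a predictor until it passes a family of tests (Trevisan, Tulsiani and Vadhan, 2009; Hébert-Johnson et al., 2018). The other is Bayesian weighting of sequences of experts (Herbster and Warmuth, 1998; Bousquet and Warmuth, 2002).

## 3 Backplaying the Winner

A game has a countable state space, a fixed initial state $s_1$ and a horizon $H\ge2$. At each step both players choose one of $A\ge 2$ actions, and the next state is drawn from an unknown law depending on the current state and both actions. The state $s_{H+1}$ names the winner. Draws and fractional payoffs are settled by a final coin flip.

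A policy gives, for either seat, a distribution over actions as a function of the states so far. We fix a finite class $\Pi$ of policies with $|\Pi|\ge2$. Imperfect information is modelled by restricting what these policies depend on.

Let $W(\nu,\pi)$ be the probability that an opponent using $\nu$ beats a learner using $\pi$. We extend $W$ bilinearly to mixtures, from which a policy is drawn once per game. For a state sequence $\tau$, let $w(\tau)$ be $1$ if the opponent wins and $0$ otherwise.

**Assumption 1 (fair game).** $W(\nu,\pi)+W(\pi,\nu)=1$ for all $\nu,\pi\in\Pi$.

This holds in symmetric games. It also holds in every two-player zero-sum game once sides are assigned by a coin toss. It implies $W(\rho,\rho)=\frac12$ for every mixture $\rho$.

**Assumption 2 (replays and resets).** After each game the learner sees its sequence of states. A simulator call takes any previously seen state and a pair of actions, and returns an independent sample of the next state.

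In game $t$ the learner announces a mixture $\sigma_t$ over $\Pi$. The opponent knows the dynamics, the past and $\sigma_t$, and secretly chooses $\nu_t\in\Pi$. The learner then privately draws $\pi_t\sim\sigma_t$, and the game is played. With $p_t=W(\nu_t,\sigma_t)$, the opponent's *edge* is

$$\mathrm{Edge}_T=\sum_{t=1}^T\left(p_t-\tfrac12\right).$$

Its expectation is the learner's expected number of losses minus $T/2$.

The learner also fixes a *code*. This is a collection of conditional distributions $\mu_t(\nu_t\mid\nu_1,\dots,\nu_{t-1})$, which may depend on the replays of earlier games. The opponent's *description length* is

$$K_T=\sum_{t=1}^T\ln\frac1{\mu_t(\nu_t\mid\nu_1,\dots,\nu_{t-1})}.$$

The opponent need not follow the code. Describing the opponent's choices uniformly at random gives the following codes.

| Opponent | Bound on $K_T$ |
|---|---|
| One fixed policy | $\ln\lvert\Pi\rvert$ |
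| One of $N$ known deterministic learning rules | $\ln N$ |
| $k$ policies, with $m$ switches in a known number $T$ of games | $k\ln\lvert\Pi\rvert+(m+1)\ln(kT)$ |
| $k$ policies, switching freely | $k\ln\lvert\Pi\rvert+T\ln k$ |

Before game $t$, the learner gives each sequence $(b_1,\dots,b_t)\in\Pi^t$ the weight

$$\prod_{u\le t}\mu_u(b_u\mid b_1,\dots,b_{u-1})\prod_{u<t}g_u(b_u).$$

Let $\rho_t$ be the marginal of $b_t$. After the game, the learner chooses positive factors $g_t(\nu)$ with $\sum_\nu\rho_t(\nu)g_t(\nu)=1$. By induction the weights always sum to one. In particular, the sequence actually played satisfies

$$\sum_{t=1}^T\ln g_t(\nu_t)\le K_T.\tag{1}$$

It remains to choose $g_t$ so that every excess win raises the weight of the policy responsible for it.

### 3.1 Quantitative Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for any code there is a learner that makes $\mathrm{poly}(H,A,t,\log|\Pi|)$ simulator calls in game $t$ and has the following guarantees.*

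*(a) Against every opponent, $\mathbb E\,\mathrm{Edge}_T\le\mathbb E K_T+1$ for every $T$. Moreover, with probability at least $1-\delta$, simultaneously for all $T$,*

$$\mathrm{Edge}_T\le K_T+\ln(1/\delta)+1.$$

*(b) Suppose the opponent may play outside $\Pi$, and let $p_t$ be its actual winning probability. Let $\nu_t\in\Pi$ be any reference policy determined before game $t$, and compute $K_T$ from these policies. Let $\Delta_t$ be the total variation distance between the laws of $(\pi_t,\tau)$ under the actual play and under $\nu_t$. A variant of the learner guarantees, with probability at least $1-\delta$ and for all $T$,*

$$\mathrm{Edge}_T\le2K_T+2\ln(1/\delta)+5\sum_{t\le T}\Delta_t+1.$$

The main step is a substitute for the likelihood ratio of the opponent's hidden actions. Fix the learner's policy $\pi$, and write $P^\nu$ for the law of $\tau$ when the opponent uses $\nu$.

**Lemma 1 (replay scores).** *Let $\rho$ be a distribution on $\Pi$, let $M\ge1$, and let $\eta\in(0,1)$. Let $\psi$ be a randomized subroutine that maps a state sequence $\tau$ to payoffs $\psi^\nu(\tau)\in[0,M]$, one for each $\nu\in\Pi$.*

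*There is a randomized procedure that maps $\tau$ to scores $L^\nu(\tau)>0$, using $\mathrm{poly}(H,A,M,1/\eta,\log|\Pi|)$ calls to the simulator and to $\psi$. It always satisfies $\sum_\nu\rho(\nu)L^\nu=1$. For every $\nu\in\Pi$,*

$$\mathbb E_{\tau\sim P^\nu}\left[\frac{\psi^\nu(\tau)}{L^\nu(\tau)}\right]\le\mathbb E_{b\sim\rho}\,\mathbb E_{\tau\sim P^b}\left[\psi^\nu(\tau)\right]+\eta,\tag{2}$$

*where on the left $\psi$ and $L$ are run independently given $\tau$.*

*Proof.* Set

$$\gamma=\frac\eta2,\qquad \xi=\frac{\eta^2}{8H(M+1)},\qquad\zeta=\frac{\xi}{2A(M+1)}.$$

For a prefix $y=(s_1,\dots,s_h)$, define

$$V^{b,\nu}(y)=\gamma+\mathbb E\left[\psi^\nu(\tau)\mid\text{play continues from }y\text{ with the opponent using }b\right].$$

This lies in $[\gamma,M+1]$.

We process the replay one step at a time, starting from $L_1^\nu=1$. We maintain that $q_h(b)=\rho(b)L_h^b$ is a probability distribution. Define

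$$u_h^\nu=\sum_bq_h(b)V^{b,\nu}(s_1,\dots,s_h).$$

We will make $u_h^\nu/L_h^\nu$ nearly a supermartingale under $P^\nu$, for every $\nu$ at once.

*The update.* Fix $y=(s_1,\dots,s_h)$ and the computation so far. Identify each policy $b$ with its vector of action probabilities at $y$. Let $P_a$ be the law of the next state when the opponent takes action $a$ and the learner follows $\pi$. We can sample $P_a$ by resetting to $s_h$.

Below we construct a randomized predictor $z(s)\in[0,1]^A$, without looking at $s_{h+1}$. Write $\tilde z=z+\zeta\mathbf 1$. We evaluate the predictor at $s_{h+1}$ and set

$$L_{h+1}^\nu=L_h^\nu\,\frac{\langle\nu,\tilde z\rangle}{\sum_bq_h(b)\langle b,\tilde z\rangle}.$$

This preserves positivity and normalization. Define a vector $v^\nu(s)$ by

$$v_a^\nu(s)=\sum_bq_h(b)\,b(a)\,V^{b,\nu}(y,s).$$

Its entries are nonnegative and sum to at most $M+1$. The Bellman equation gives $\sum_a\mathbb E_{P_a}v_a^\nu=u_h^\nu$. In the ratio $u_{h+1}^\nu/L_{h+1}^\nu$ the normalizing sum cancels, leaving

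$$\frac{u_{h+1}^\nu}{L_{h+1}^\nu}=\frac1{L_h^\nu}\cdot\frac{\langle v^\nu(s_{h+1}),\tilde z\rangle}{\langle\nu,\tilde z\rangle}.\tag{3}$$

*The predictor.* For each $\nu$, consider the vector-valued test

$$f^\nu(s,z)=\frac{\langle v^\nu(s),\tilde z\rangle}{\langle\nu,\tilde z\rangle}\,\nu-v^\nu(s).$$

One rollout estimates all these tests without bias. Draw $b\sim q_h$, play out the game from $(y,s)$ with $b$, and call $\psi$ on the result. Then replace $v^\nu(s)$ by $(\gamma+\psi^\nu)\,b$. The resulting estimate has $\ell_1$ norm at most $3(M+1)/\zeta$.

Let $a$ be a uniformly random action, let $s\sim P_a$, and let $e_a$ be the corresponding unit vector. Lemma A.1 constructs, at polynomial cost, a predictor such that

$$\mathbb E\langle e_a-z(s),f^\nu(s,z(s))\rangle\le\frac{\xi}{2A}\quad\text{for all }\nu.$$

The expectation includes the randomness used to build the predictor.

By construction $\langle\tilde z,f^\nu\rangle=0$. Hence

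$$\langle z,f^\nu\rangle=-\zeta\langle\mathbf 1,f^\nu\rangle\le\zeta\langle\mathbf 1,v^\nu\rangle\le\frac{\xi}{2A}.$$

Adding the last two bounds gives $A\,\mathbb E f_a^\nu\le\xi$. Written out, this says

$$\sum_a\nu(a)\,\mathbb E_{s\sim P_a}\left[\frac{\langle v^\nu(s),\tilde z\rangle}{\langle\nu,\tilde z\rangle}\right]\le u_h^\nu+\xi\le\left(1+\frac\xi\gamma\right)u_h^\nu.\tag{4}$$

*Conclusion.* By (3) and (4), each step under $P^\nu$ multiplies the expectation of $u_h^\nu/L_h^\nu$ by at most $1+\xi/\gamma$. Take $L=L_{H+1}$. At the end, $u_{H+1}^\nu\ge\mathbb E[\psi^\nu\mid\tau]$. Therefore the left side of (2) is at most

$$(1+\xi/\gamma)^Hu_1^\nu\le u_1^\nu+\frac{2H\xi}{\gamma}(M+1)=u_1^\nu+\frac\eta2.$$

Finally, $u_1^\nu=\eta/2+\mathbb E_{b\sim\rho}\mathbb E_{P^b}\psi^\nu$. ∎

*Proof of Theorem 1.* The learner plays $\sigma_t=\rho_t$. If it wins, it sets $g_t\equiv1$. If it loses, it applies Lemma 1 to the replay with policy $\pi_t$, prior $\rho_t$, payoffs $\psi^\nu=w$ and accuracy $\eta_t=1/(2t^2)$. It then sets $g_t(\nu)=L^\nu$.

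Condition on the past and on $\nu_t$. Averaging (2) over $\pi_t$ and using Assumption 1 gives

$$\mathbb E\left[w/L^{\nu_t}\right]\le W(\rho_t,\rho_t)+\eta_t=\tfrac12+\eta_t.\tag{5}$$

Consequently,

$$\mathbb E\left[1/g_t(\nu_t)\right]\le1-p_t+\tfrac12+\eta_t\le\exp\left(\tfrac12+\eta_t-p_t\right).$$

Thus

$$Z_T=\prod_{t\le T}\frac{\exp(p_t-\frac12-\eta_t)}{g_t(\nu_t)}$$

is a nonnegative supermartingale starting at $1$. Since $\sum_t\eta_t<1$, inequality (1) gives $\mathrm{Edge}_T\le K_T+\ln Z_T+1$. Jensen's inequality gives $\mathbb E\ln Z_T\le0$. Ville's inequality gives $\sup_TZ_T\le1/\delta$ with probability at least $1-\delta$. This proves (a).

For (b), use $g_t(\nu)=(1+L^\nu)/2$ after a loss. Now $1/g_t\in[0,2]$, so replacing the actual play by $\nu_t$ changes its expectation by at most $2\Delta_t$. The winning probability of $\nu_t$ is at least $p_t-\Delta_t$. Using $2/(1+L)\le(1+1/L)/2$ and (5), we obtain

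$$\mathbb E\left[1/g_t(\nu_t)\right]\le1-\tfrac12\left(p_t-\tfrac12-\eta_t-5\Delta_t\right).$$

The same supermartingale argument completes the proof. ∎

Theorem 1 charges for every switch of policy. A stronger attacker holds several policies and sends whichever does best against $\sigma_t$. If the attacker identifies itself afterwards, switching gains it nothing.

**Theorem 2.** *Under Assumptions 1 and 2, suppose the opponent holds secret policies $\nu^1,\dots,\nu^k\in\Pi$, with $k$ known. It picks any one of them after seeing $\sigma_t$, and reveals its index after the game. There is a learner making $\mathrm{poly}(H,A,k,t,\log|\Pi|)$ simulator calls in game $t$ such that, for every $T$,*

$$\mathbb E\,\mathrm{Edge}_T\le k\ln|\Pi|+1.$$

*Proof.* Keep one distribution $\rho^i$ on $\Pi$ for each index, initially uniform. Let $\eta_t=1/(6t^2)$.

Before game $t$, estimate all $W(\rho^i,\rho^j)$ by simulation, so that the largest error has expectation at most $\eta_t$. Let $\sigma_t$ be the mixture of the $\rho^j$ that minimizes the largest estimated $W(\rho^i,\sigma_t)$. By Assumption 1 and the minimax theorem, the true $k\times k$ game has value $\frac12$. Hence

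$$\mathbb E\max_iW(\rho^i,\sigma_t)\le\tfrac12+2\eta_t.$$

After a loss to index $i$, apply Lemma 1 with prior $\rho^i$, payoff $w$ and accuracy $\eta_t$. Multiply $\rho^i$ by the resulting scores. Since $\ln L\ge1-1/L$, the conditional expected increase of $\ln\rho^i(\nu^i)$ is

$$\mathbb E\left[w\ln L^{\nu^i}\right]\ge p_t-W(\rho^i,\sigma_t)-\eta_t.$$

The sum $\sum_i\ln\rho^i(\nu^i)$ can increase by at most $k\ln|\Pi|$ in total. Summing over games and using $\sum_t3\eta_t<1$ proves the claim. ∎

An anonymous attacker can spend $\ln k$ units of description length in every game, which makes Theorem 1 vacuous. We can still contain it, because further simulation extracts more information from each defeat.

**Theorem 3.** *Under Assumptions 1 and 2, for any code and any integer $R\ge10$, there is a learner making $(e^RHA\log|\Pi|)^{O(R)}$ simulator calls per game such that, against every opponent playing from $\Pi$,*

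$$\mathbb E\,\mathrm{Edge}_T\le\frac{\mathbb EK_T+7T\ln R}{R}.$$

*In particular, suppose the opponent switches freely and anonymously among $k$ secret policies, with $k$ known. For $\varepsilon\in(0,\frac12)$, a choice $R=O(\varepsilon^{-1}\ln(k/\varepsilon))$ gives*

$$\mathbb E\,\mathrm{Edge}_T\le\varepsilon\,(T+k\ln|\Pi|).$$

*Proof.* Put $\theta=1/R$ and $M=e^R$. Consider one game, and write $\rho=\rho_t$.

*Self-play.* By Lemma A.2, we can find a mixture $\sigma$ such that, with probability at least $1-\theta$,

$$\rho\left\{\nu:W(\nu,\sigma)>\tfrac12+3\theta\right\}\le\theta/M.\tag{6}$$

The learner plays $\sigma$. The true opponent may belong to the exceptional set in (6), so the rest of the proof must work for every $\nu$.

*Iterated scores.* For a distribution $\rho'$ on $\Pi$, set $L_0^\nu=1$. For $0\le j<R$, let $L_{j+1}$ be the procedure of Lemma 1 with prior $\rho'$, accuracy $\theta$ and payoffs

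$$\psi_j^\nu=w\cdot\min(L_j^\nu,M).$$

Subscripts now index procedures rather than time steps. Every call to $\psi_j$ runs $L_j$ afresh. Define

$$U(\nu)=\frac1R\sum_{j=0}^{R-1}\mathbb E_{\pi\sim\sigma}\,\mathbb E_{b\sim\rho'}\,\mathbb E_{\tau\sim P^b}\left[\psi_j^\nu(\tau)\right].$$

The rollouts in this expression do not depend on $\nu$. We can therefore estimate $U$ for all policies from the same samples. Normalization of the scores gives

$$\mathbb E_{\nu\sim\rho'}U(\nu)\le W(\rho',\sigma).\tag{7}$$

On a replay, run $L_1,\dots,L_R$ independently and put $\Lambda^\nu=\max_{0\le j\le R}L_j^\nu\ge1$. We claim that

$$1\le\frac1R\sum_{j=0}^{R-1}\frac{\min(L_j^\nu,M)}{L_{j+1}^\nu}+\frac{\ln\Lambda^\nu}{R}.$$

If $\Lambda^\nu\ge M$, the last term alone suffices. Otherwise, apply $x\ge1+\ln x$ to each ratio. The logarithms telescope to $-\ln L_R^\nu\ge-\ln\Lambda^\nu$, which proves the claim.

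Multiply the claim by $w$, take expectations when the opponent plays $\nu$, and apply (2) to each ratio. For every $\nu$,

$$W(\nu,\sigma)\le U(\nu)+\theta+\frac1R\,\mathbb E\left[w\ln\Lambda^\nu\right].\tag{8}$$

*Partitioning the class.* Inequality (7) controls $U$ only on average. We obtain pointwise control by repeatedly removing the policies for which it is small. This is done before the game.

Start with $S_1=\Pi$. While $\rho(S_i)>1/M$, do the following.

1. Define the procedures above with $\rho'=\rho(\cdot\mid S_i)$, and call the resulting quantities $U_i$ and $\Lambda_i$.
2. Compute estimates $\hat U_i$ that are all within $\theta$ of $U_i$, with probability at least $1-\theta/R^2$.
3. Let $G_i=\{\nu\in S_i:\hat U_i(\nu)\le\frac12+6\theta\}$.
4. If $\rho'(G_i)<\theta$, abort. Otherwise set $S_{i+1}=S_i\setminus G_i$.

Since $\rho(S_i)\le(1-\theta)^{i-1}$, there are at most $R^2$ passes. With probability at least $1-2\theta$, both (6) holds and all estimates are accurate. Call this event $\mathcal E$.

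On $\mathcal E$, inequalities (6) and (7) give $\mathbb E_{\rho'}U_i\le\frac12+4\theta$ in every pass. Markov's inequality and $\theta\le\frac1{10}$ then give

$$\rho'\left\{U_i\le\tfrac12+5\theta\right\}\ge\theta.$$

So the loop does not abort on $\mathcal E$.

*The update.* If the learner wins or the loop aborted, set $\bar\Lambda\equiv1$. Otherwise set $\bar\Lambda^\nu=\Lambda_i^\nu$ for $\nu\in G_i$, and $\bar\Lambda^\nu=M$ for the policies left when the loop ended. In every case $\bar\Lambda\ge1$ and

$$\sum_\nu\rho(\nu)\bar\Lambda^\nu\le1+(R+1)\sum_i\rho(S_i)\le1+R(R+1)\le2R^2.\tag{9}$$

Let $g_t$ be $\bar\Lambda$ divided by this sum.

On $\mathcal E$, every $\nu$ satisfies

$$W(\nu,\sigma)\le\tfrac12+8\theta+\frac1R\,\mathbb E\ln\bar\Lambda^\nu.$$

For $\nu\in G_i$, this follows from (8) and $U_i(\nu)\le\frac12+7\theta$. For a leftover policy, the last term equals $W(\nu,\sigma)$. Allowing $2\theta$ for the failure of $\mathcal E$ and using (9), we obtain

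$$\mathbb E\left[p_t-\tfrac12\right]\le\frac{10+\ln(2R^2)+\mathbb E\ln g_t(\nu_t)}{R}.$$

Sum over $t$, apply (1), and use $10+\ln(2R^2)\le7\ln R$.

Each level of scoring makes $\mathrm{poly}(H,A,M,R,\log|\Pi|)$ calls to the simulator and to the preceding level. The estimates and self-play add polynomial factors, giving the stated cost. For the final assertion, use $K_T\le k\ln|\Pi|+T\ln k$ and choose $R$ with $(\ln k+7\ln R)/R\le\varepsilon$. ∎

### 3.2 Qualitative Analysis

A combination lock shows why the method works. Suppose the opponent wins by typing a long secret key, and the states disguise what was typed. Simulations from the initial state almost never find the key. From the last decision of the replay, however, one action wins and the other does not. Policies with the right last bit gain weight. Once they dominate, the preceding bit becomes testable. A backward curriculum emerges without a schedule.

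In a stochastic game, an opponent can also win by luck, and different actions can lead to indistinguishable states. Lemma 1 does not try to recover the actions. It asks only that the predictor be accurate on tests built from the learner's own rollouts. If the opponent wins more often than the learner's current mixture would in its place, (2) forces its policy to gain weight.

If actions were visible, the ordinary likelihood ratio would satisfy (2), and Theorem 1 would need no simulator. Resets thus recover the guarantee that this argument gives with action labels.

| Approach | Needs | Guarantee | Limitation |
|---|---|---|---|
| Copying in symmetric games | Opponent's actions | Breaks even asymptotically | Rate grows with strategies or states |
| Optimistic minimax learning | Efficiently explorable game | Approaches the minimax value | Needs few states or structured values |
| Policy search with expert resets | Samples of expert states | Matches the expert in a fixed environment | Does not address the next matchup |
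| This paper | Fair game, replays, resets | Edge at most description length plus one | Known opponent class; no running-time bound |

## 4 Hard Games

Both constructions below use the same game. After an initial chance move, the learner types an $\ell$-bit key, and then the opponent does. Keys have hidden ranks. The higher rank wins, and a coin settles ties. Thus $A=2$ and $H=2\ell+1$. The policies in $\Pi$ choose a key without regard to their seat or to the other player, so Assumption 1 holds. Both lower bounds allow the learner to play outside $\Pi$.

### 4.1 Each New Policy Has a Price

**Theorem 4.** *Let $k,d\ge1$, $T=kd$ and $B\ge0$, and put $\ell=\lceil\log_2(18(2B+T)^2)\rceil$. There are a class of size $2^{d\ell}$ and a family of fair games with the following property. Every learner making at most $B$ simulator calls in total has, in some game of the family,*

$$\mathbb E\,\mathrm{Edge}_T\ge\frac T4=\frac{k\log_2|\Pi|}{4\ell}$$

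*against an opponent who plays $k$ policies in turn, for $d$ games each. This holds even if the opponent's actions and indices are revealed.*

*Proof.* The chance move selects a public context uniformly from $\{1,\dots,d\}$. Let $\Pi$ contain all maps from contexts to keys. Independently for each context, choose $k$ distinct random keys and give them ranks $1,\dots,k$. All other keys have rank zero. In phase $j$, the opponent plays the key of rank $j$.

Say that the learner *hits* if it submits a key of positive rank that the opponent has not yet used in that context. Submissions in real games and in simulations both count. There are at most $N=2B+T$ of them.

Before the first hit, the unused special keys are uniformly distributed among the keys neither submitted nor revealed. Since $k\le N$ and $2^\ell\ge18N^2$, the probability of ever hitting is at most

$$\frac{Nk}{2^\ell-N-k}\le\frac1{16}.$$

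Without a hit, the opponent wins whenever a context appears for the first time in a phase, and at least ties in rank otherwise. Each phase contains at least $(1-1/e)d$ distinct contexts in expectation. A hit lowers this accounting by at most $T$. Hence

$$\mathbb E\,\mathrm{Edge}_T\ge T\left(\frac{1-1/e}{2}-\frac1{16}\right)\ge\frac T4.$$

Some fixed choice of ranks attains this average. ∎

The case $k=1$ matches the fixed-opponent bound of Theorem 1 up to a factor $O(\log(B+T))$. General $k$ does the same for Theorem 2. The case $d=1$ shows that an opponent who keeps introducing new policies can keep its advantage. Some restriction on the opponent's novelty is therefore necessary.

### 4.2 Resets Are Necessary

**Theorem 5.** *Suppose the learner sees state-only replays but can simulate only complete games from the initial state. For every $\ell\ge3$, there are a class of size $2^\ell$ and a family of fair games with the following property. If the learner simulates at most $B$ games and $2B+T\le2^\ell/8$, then in some game of the family a fixed opponent achieves $\mathbb E\,\mathrm{Edge}_T\ge T/4$.*

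*Proof.* Let $\Pi$ be the set of keys. One uniformly random key has rank one, and the opponent always plays it. The other keys have rank zero.

The chance move draws one of $4^\ell$ labels uniformly. Each label has its own hidden mask of $2\ell$ independent random bits, fixed as part of the game. States display the label and the bits typed so far, XORed with the mask.

A label repeats with probability at most $(B+T)^2/4^\ell\le1/64$. Outside this event, the interaction can be coupled to one that uses a fresh mask in every game. In that interaction the displayed bits reveal nothing about the secret key. Until the learner types the key itself, its view agrees with a run that is independent of the key. It therefore types the key with probability at most $(2B+T)/2^\ell\le1/8$.

The opponent always at least ties in rank, and wins unless the learner types the key. Its expected edge is at least

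$$\frac T2\left(1-\frac18-\frac1{64}\right)\ge\frac T4.$$

Averaging fixes a suitable key and table of masks. ∎

With resets, Theorem 1 bounds the expected edge in these same games by $\ell\ln2+1$.

## 5 Conclusion

In a fair two-player game, replays and resets let a learner keep up with any opponent of short description, even when the game itself cannot be solved efficiently. A fixed policy from a known finite class yields only a bounded expected number of excess wins.

Three questions remain. Can the anonymous case be handled with simulation cost polynomial in $k$ and $1/\varepsilon$? Can the enumeration of $\Pi$ be replaced by a supervised learning oracle? And what is the corresponding guarantee with more than two players, where opponents can collude? Our results do not settle these.

## References

- Ablin and Cohen (2025). Playing Markov games without observing payoffs.
- Althöfer (1994). On sparse approximations to randomized strategies and convex combinations.
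- Bagnell, Kakade, Schneider and Ng (2003). Policy search by dynamic programming.
- Bousquet and Warmuth (2002). Tracking a small set of experts by mixing past posteriors.
- Brafman and Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning.
- Duersch, Oechssler and Schipper (2012). Unbeatable imitation.
- Feldman, Kalai and Tennenholtz (2010). Playing games without observing payoffs.
- Foster, Block and Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Hébert-Johnson, Kim, Reingold and Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses.
- Herbster and Warmuth (1998). Tracking the best expert.
- Jin, Liu and Yu (2022). The power of exploiter: Provable multi-agent RL in large state spaces.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning.
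- Krishnamurthy, Li and Sekhari (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
- Lanier, Monette, Baldi and Fox (2026). Data-augmented game starts for accelerating self-play exploration in imperfect information games. arXiv:2605.14379.
- Li (2026). The sample complexity of policy learning with μ-resets. arXiv:2608.07772.
- Lipton and Young (1994). Simple strategies for large zero-sum games with applications to complexity theory.
- Littlestone and Warmuth (1986). Relating data compression and learnability.
- Resnick, Raileanu, Kapoor, Peysakhovich, Cho and Bruna (2018). Backplay: "Man muss immer umkehren". arXiv:1807.06919.
- Sun, Vemula, Boots and Bagnell (2019). Provably efficient imitation learning from observation alone. arXiv:1905.10948.
- Swamy, Choudhury, Bagnell and Wu (2023). Inverse reinforcement learning without reinforcement learning. arXiv:2303.14623.
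- Tian, Wang, Yu and Sra (2021). Online learning in unknown Markov games.
- Trevisan, Tulsiani and Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution.
- Wei, Hong and Lu (2017). Online reinforcement learning in stochastic games.

## A Appendix

### A.1 Building the Predictor

This is the standard boosting argument for multiaccuracy, adapted to tests that can only be sampled.

**Lemma A.1.** *Suppose we can sample pairs $(a,s)$ with $a\in\{1,\dots,A\}$. For $\nu\in\Pi$, let $f^\nu(s,z)\in\mathbb R^A$ be functions of $s$ and $z\in[0,1]^A$. Suppose one call at $(s,z)$ returns unbiased estimates $\hat f^\nu$ of all of them, each with $\ell_1$ norm at most $D$.*

*For any $\kappa\in(0,1)$, we can build and evaluate a randomized predictor $z(s)\in[0,1]^A$ using $\mathrm{poly}(D,1/\kappa,\log|\Pi|)$ samples and calls. For every $\nu$, it satisfies*

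$$\mathbb E\langle e_a-z(s),f^\nu(s,z(s))\rangle\le\kappa.$$

*The expectation is over a fresh pair and all randomness of the construction.*

*Proof.* Let $m=\lceil4D^2/\kappa^2\rceil$ and $\alpha=1/(D\sqrt m)$. We choose indices $\nu_1,\dots,\nu_m$ in turn. They define predictors by $z_1=0$ and

$$z_{i+1}(s)=\mathrm{clip}\left(z_i(s)+\alpha\hat f^{\nu_i}(s,z_i(s))\right).$$

Clipping projects onto $[0,1]^A$, and every evaluation uses fresh estimates.

Given the earlier indices, let

$$r_i(\nu)=\mathbb E\langle e_a-z_i(s),f^\nu(s,z_i(s))\rangle.$$

One fresh pair, one evaluation of $z_i$ and one further call give unbiased estimates of all $r_i(\nu)$, each lying in $[-D,D]$. Average $O(D^2\kappa^{-2}\log(2|\Pi|))$ such estimates. By Hoeffding's maximal inequality, the largest error then has expectation at most $\kappa/4$. Choose $\nu_i$ to maximize the estimate. For every $\nu$,

$$\mathbb Er_i(\nu)\le\mathbb Er_i(\nu_i)+\kappa/2.$$

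Let $\Phi_i=\mathbb E\|e_a-z_i(s)\|_2^2$, so that $\Phi_1=1$. Clipping cannot increase the distance to $e_a$. Hence

$$\Phi_{i+1}\le\Phi_i-2\alpha\,\mathbb Er_i(\nu_i)+\alpha^2D^2.$$

Summing and using $\Phi_{m+1}\ge0$ gives

$$\frac1m\sum_{i=1}^m\mathbb Er_i(\nu_i)\le\frac D{\sqrt m}\le\frac\kappa2.$$

Return $z_i$ for a uniformly random $i\in\{1,\dots,m\}$. Each evaluation uses at most $m$ calls, which gives the stated cost. ∎

### A.2 Self-Play Against a Sample

The proof combines sparse minimax strategies (Althöfer, 1994; Lipton and Young, 1994) with sample compression (Littlestone and Warmuth, 1986).

**Lemma A.2.** *Under Assumptions 1 and 2, let $\rho$ be a distribution on $\Pi$, and let $\theta,\beta\in(0,\frac12)$. Using $\mathrm{poly}(H,1/\theta,1/\beta)$ simulator calls, we can find a mixture $\sigma$ such that, with probability at least $1-\theta$,*

$$\rho\left\{\nu:W(\nu,\sigma)>\tfrac12+3\theta\right\}\le\beta.$$

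*Proof.* Draw $b_1,\dots,b_N$ independently from $\rho$, with $N\ge2$ chosen below. Estimate every $W(b_i,b_j)$ to within $\theta$, with total failure probability at most $\theta/2$.

Let $m=\lceil\theta^{-2}\ln N\rceil$. Among uniform mixtures of $m$ sampled policies, with repetition allowed, choose $\sigma$ to minimize the largest estimated $W(b_i,\sigma)$.

The game on the sample has value $\frac12$. Draw $m$ policies from a minimax strategy. By Hoeffding's inequality and $Ne^{-2m\theta^2}<1$, some such draw holds every $b_i$ to $\frac12+\theta$. If the estimates are accurate, the chosen $\sigma$ therefore holds every $b_i$ to $\frac12+3\theta$.

Now fix an $m$-tuple of indices. The mixture it defines is independent of the remaining samples, of which there are at least $N-m$. If its exceptional set has $\rho$-mass greater than $\beta$, those samples all avoid that set with probability at most $e^{-\beta(N-m)}$.

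A union bound over tuples gives failure probability at most $N^me^{-\beta(N-m)}$. This is at most $\theta/2$ for a suitable $N=\mathrm{poly}(1/\theta,1/\beta)$. ∎
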